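\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tO}{\widetilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathbf i}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Bob}{\mathrm{Bob}}

\begin{document}
\title{Near-Optimal Gradient Estimation for\\ Quantum Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A round of federated gradient descent computes the average gradient of $N$ samples of dimension $D$ held by $K$ clients. In the quantum framework of Yu, Gao and Lin, each client spends time $\tO(D^2/\epsilon^3)$ on a round, or $\tO(D/\epsilon^3)$ with a rewritable quantum random access memory. We determine the cost of a round, up to polylogarithmic factors, for every parameter vector $w$. For coordinatewise error $\epsilon$, clients who share GHZ states need total time
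$\tO\big(KD+\sum_{j}\min\{N,\epsilon^{-1}(1+\min\{1,|w^j|\}\sqrt{\min\{D,N,\epsilon^{-2}\}})\}\big)$.
The protocol uses only elementary gates and the data oracles, and it aggregates securely with one classical message per client. The sum over $j$ is also a lower bound on the number of oracle calls of any protocol. Matching bounds are then proved for networks with classical links only. For linear and logistic regression on large data sets, with $\|w\|_2\le1$ and $K\le1/\epsilon$, the total cost is $\widetilde\Theta(D/\epsilon)$ with entanglement and $\widetilde\Theta(\sqrt K D/\epsilon)$ without it.
\end{abstract}

\section{Introduction}\label{sec:1}

\IEEEPARstart{F}{ederated} learning (FL) trains one model on data that stay with their owners \cite{mcmahan}. Its basic step is to compute the gradient of the global loss. This step is expensive when the data are large, and the messages that it generates should not expose individual clients.

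Quantum information helps with both difficulties. Amplitude estimation computes a mean quadratically faster than sampling \cite{bhmt}, and Jordan's algorithm reads a whole vector from a linear phase \cite{jordan,gaw}. Phases applied to the separate parts of a GHZ state add up. This fact underlies Grover's distributed mean estimation \cite{grover}, the $\sqrt K$ advantage of entangled sensors \cite{eldredge}, private sensing \cite{shettell}, and several schemes for aggregating gradients that the clients have already computed \cite{li,garces}.

Several works address the computation of the gradient itself. In 2021, Chen and de Wolf estimated one coordinate of the least-squares gradient in time $\tO(1/\epsilon)$, when $\|w\|_1\le1$ and $w$ is kept in quantum random access memory (QRAM) \cite{chen}. In the same year, Cornelissen, Hamoudi and Jerbi gave near-optimal estimators of a multivariate mean \cite{chj}, which Tang later refined \cite{tang}. Applied to whole samples, these give the gradient in time $\tO(D\min\{\sqrt D/\epsilon,\epsilon^{-2}\})$. In 2022, Yu, Gao and Lin proposed a quantum FL framework in which the data are read entry by entry \cite{ygl}. With its subroutines run to tolerance $\epsilon$, each client needs time $\tO(D^2/\epsilon^3)$, or $\tO(D/\epsilon^3)$ if $w$ is written to QRAM in every round. GHZ states then mask the local results.

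The closest algorithm to ours is a second estimator in \cite{chj}. It uses $\tO(\min\{\sqrt D/\epsilon,\epsilon^{-2}\})$ preparations of a random vector and $\tO(D/\epsilon)$ phase queries to its coordinates. Given a bounded unbiased estimator of a sample's residual, it already yields a query bound of the shape found below, for one client and large $N$. It does not supply that estimator. Moreover, each of its phase queries addresses a quantum register of $D$ words, which by itself takes $\Omega(D)$ gates. Its lower bounds concern arbitrary random vectors, rather than gradients of a given model.

In this paper, we find the cost of a round in the model of \cite{ygl}. Put $\bar w_j=\min\{1,|w^j|\}$ and
\begin{equation}\label{eq:T}
T_r(w)=\sum_{j=1}^D\min\left\{N,\ \frac{\sqrt r+\bar w_j\sqrt{\min\{rD,\,N,\,\epsilon^{-2}\}}}{\epsilon}\right\}.
\end{equation}
Theorem~\ref{thm:up} gives total time $\tO(KD+T_1(w))$ with shared GHZ states and $\tO(KD+T_K(w))$ with classical links. No QRAM is used apart from the data oracles. Theorem~\ref{thm:low} shows that $\Omega(T_1(w))$ and $\Omega(T_K(w))$ oracle calls, respectively, are necessary for each $w$ and each nondegenerate loss. For example, take one client, $\|w\|_2\le1$ and $\epsilon=D^{-1/2}$. Up to logarithms, the time without a QRAM for $w$ is $D^{7/2}$ in \cite{ygl}, is $D^2$ by sampling or by \cite{chj} on whole samples, and is $D^{3/2}$ here.

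The algorithm builds on known tools. These are the truncated directional means of \cite{chj}, multilevel Monte Carlo \cite{giles} with quantum inner estimates as in Blanchet et al.\ \cite{blanchet}, parallel amplitude estimation as in Oshio et al.\ \cite{oshio}, and the parallel memory access of Beals et al.\ \cite{beals}. We arrange the nested computation in polylogarithmic depth, so that each table is paid for only polylogarithmically many times. The GHZ state serves both as Jordan's register and as the mask. The lower bounds combine Ambainis's adversary argument \cite{ambainis} with the fact that independent inputs remain independent given a classical transcript.

Sec.~\ref{sec:2} recalls the classical problem and fixes the model. Sec.~\ref{sec:3} describes the protocols. Sec.~\ref{sec:4} proves their running time, optimality and security. Sec.~\ref{sec:5} treats regression, and Sec.~\ref{sec:6} concludes.

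\section{Review of Classical FL and the Access Model}\label{sec:2}

\textit{A) Data and model.} A server, Alice, announces $w\in\mathbb R^D$. Client $\Bob_k$ holds $M_k\ge1$ samples $(x_i,y_i)$ with $x_i\in[-1,1]^D$. Superscripts denote coordinates. Let $N=\sum_kM_k$ and $\beta_k=M_k/N$.

\textit{B) Local and federated gradients.} Let $F(t,y)$ be the derivative of the loss with respect to $t=x\cdot w$. We call it the residual. The gradients are
\begin{equation}
g_k=\frac1{M_k}\sum_{i=1}^{M_k}F(x_i\cdot w,y_i)\,x_i,\qquad G=\sum_{k=1}^K\beta_kg_k .
\end{equation}
We assume that $|F|\le1$ and that $F$ is $1$-Lipschitz in $t$. This is a normalization. If the entries are bounded by $a$, and $F$ is bounded by $B$ and $\lambda$-Lipschitz, one rescales $F$ and replaces $w$ by $a\lambda w/B$ and $\epsilon$ by $\epsilon/(aB)$.

\textit{C) Update.} Given $\epsilon,\delta\in(0,1/2)$, Alice must obtain $\widehat G$ with $\|\widehat G-G\|_\infty\le\epsilon$, except with probability $\delta$. She then takes a gradient step. Classical sampling does this in time $\tO(D\min\{N,\epsilon^{-2}\})$.

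\textit{D) Access and cost.} As in \cite{ygl}, each client has oracles for his own data,
\begin{equation}
O_X\ket{i,j,z}=\ket{i,j,z\oplus x_i^j},\qquad O_y\ket{i,z}=\ket{i,z\oplus y_i}.
\end{equation}
Inputs have $q$ bits on either side of the binary point. The notation $\tO$ hides polynomials in $q$ and $\log(ND/\epsilon\delta)$. We assume that $F$ can be evaluated in time polynomial in the numbers of input and output bits. \emph{Time} is the total number of classical steps, one- and two-qubit gates, and oracle calls. Operations performed in parallel are all counted.

Subroutines and arithmetic are run with error at most $\eta$, at a cost polynomial in $\log(1/\eta)$. An error is \emph{negligible} if it is at most $\sqrt\eta$ times a fixed polynomial in $2^qND/\epsilon\delta$ and $\log(1/\eta)$. We take $1/\eta$ to be a large enough power of $2^qND/\epsilon\delta$ that all such errors together add at most $\delta/2$ to the failure probability. ``Exact'' arithmetic means arithmetic to this precision. We write $\clip_B$ for the projection onto $[-B,B]$.

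\section{Quantum Federated Learning Based on Gradient Phases}\label{sec:3}

A client does not write down his gradient. He applies it as a phase to a register holding $u\in\{0,\dots,n-1\}^D$, where $n$ is a power of two. Put
\[
v^j=\frac{u^j-(n-1)/2}{n}\in\left(-\tfrac12,\tfrac12\right).
\]
In the first two subsections we fix a client with $M$ samples and gradient $g$, and write $F_i=F(x_i\cdot w,y_i)$. He is given a phase strength $\tau>0$ and a noise level $0<\sigma\le1$. His task is to apply $e^{\ii\tau v\cdot\tilde g}$, where $\ii=\sqrt{-1}$ and $\tilde g$ is an unbiased estimate of $g$ with noise at most $\sigma$ per coordinate. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\min\{\tau\sqrt D,\ \sqrt M/\sigma,\ \sigma^{-2}\},\qquad
J=\{j:\Lambda\bar w_j\ge M\},\qquad W=1+\sum_{j\notin J}\bar w_j .
\end{equation}
If $\tau\ge M$, he reads all his data, takes $\tilde g=g$, and applies the phase with single-qubit gates. Steps (A) and (B) cover the case $\tau<M$.

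\subsection{Quantum data preparation}\label{sec:3A}

A \emph{table} is an array of $\tO(1)$-bit words stored in qubits, possibly in superposition. A \emph{table circuit} may use gates, oracle calls, and look-ups $\ket{a,z}\mapsto\ket{a,z\oplus(\text{word }a)}$. It accesses tables only by look-ups. One layer may contain many look-ups in the same table, and many oracle calls on disjoint registers. The circuit is \emph{shallow} if it has $\tO(1)$ layers. Its \emph{size} is its number of operations. The following three lemmas adapt known tools and are proved in Appendix~\ref{app:A}. The first removes the look-ups.

\begin{lemma}\label{lem:table}
A shallow table circuit of size $s$, whose tables have $P$ words in total, is equivalent to a shallow circuit of size $\tO(s+P)$ without look-ups.
\end{lemma}

\begin{lemma}\label{lem:read}
Let $n\ge16$ and $|\theta|\le1$. Fourier measurements of $\nu=O(\log(1/\eta))$ copies of $n^{-1/2}\sum_{a=0}^{n-1}e^{\ii a\theta}\ket a$ give $\hat\theta$ with $|\hat\theta-\theta|\le19/n$, except with probability $\eta$. If random phase shifts are applied first, then conditionally on success $\hat\theta-\theta$ has a symmetric law that does not depend on $\theta$.
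\end{lemma}

\begin{lemma}\label{lem:mean}
Suppose that a shallow table circuit of size $s$ has a read-only input of $\tO(1)$ bits, and that measuring its output gives $Y\in[-B,B]$. Let $\mu=\E Y$, a function of the input and the tables.
\begin{enumerate}
\item[(a)] For real $\theta$, a shallow table circuit of size $\tO((1+|\theta|B)s)$ applies the phase $e^{\ii\theta\mu}$ and resets its work qubits, with error $\eta$.
\item[(b)] For $0<\rho\le B$, a shallow table circuit of size $\tO(sB/\rho)$ outputs $\mu$ within $\rho$, except with probability $\eta$.
\end{enumerate}
\end{lemma}

We also need to write a weighted sum as a uniform average. Let $\sum_{a=1}^m|c_a|\le C$. Split each nonzero $c_a$ into $\lceil m|c_a|/C\rceil$ equal pieces, and pad with zero pieces to a total of $2m$. The \emph{sampling table} lists, for each piece, its index $a$ and the number $\gamma=(m/C)\cdot(\text{piece})\in[-1,1]$. For a uniformly random entry $(a,\gamma)$ and any numbers $z_1,\dots,z_m$,
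\begin{equation}\label{eq:split}
\sum_ac_az_a=2C\,\E[\gamma z_a].
\end{equation}

$(A1)$ The client reads the columns in $J$. If $J\ne\emptyset$, he stores the $M$ partial sums $\sum_{j\in J}w^jx_i^j$ in a table.

$(A2)$ He builds the sampling table of the coefficients $w^j$ with $j\notin J$ and $|w^j|\le1$, taking $C=W$. The register $u$ is treated as one more table.

$(A3)$ For an input $i$ and $0<\rho\le1$, he can now estimate $t_i=x_i\cdot w$ within $\rho$. He looks up the contribution of $J$. He reads the remaining coordinates with $|w^j|>1$, of which there are at most $W$, and adds their contributions in a binary tree. He estimates the rest by \eqref{eq:split} and Lemma~\ref{lem:mean}(b). Similarly, $s_i=x_i\cdot v/\sqrt D$ is the mean of $\sqrt D\,v^jx_i^j$ over a uniform $j$, so Lemma~\ref{lem:mean}(b) estimates it too.

Both numbers can also be computed exactly by shallow circuits of size $\tO(D)$. He uses the exact circuit when it is cheaper, and always when $\rho\le1/D$. The sizes for $t_i$ and $s_i$ are therefore
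\begin{equation}\label{eq:inner}
\tO(\min\{D,W/\rho\})\qquad\text{and}\qquad\tO(\min\{D,\sqrt D/\rho\}).
\end{equation}
We denote the outputs for $\rho=2^{-\ell}$ by $\hat t_{i,\ell}$ and $\hat s_{i,\ell}$. Every use below is a fresh run.

\subsection{Local training by parallel phase accumulation}\label{sec:3B}

Let $L=\lceil\log_2D\rceil$. The client follows $(B1)$ if $\Lambda=\tau\sqrt D$, and $(B2)$ otherwise.

$(B1)$ \textit{Evaluate the residuals in superposition.} Here $\tilde g=g$. Let $R=\sqrt{\ln(2M/\eta)}\ge1$.

$(B1.1)$ For $0\le\ell\le L$, put $Y_\ell(i)=F(\hat t_{i,\ell},y_i)\clip_R(\hat s_{i,\ell})$, and let $Y_{-1}=0$. A circuit chooses $i$ uniformly and outputs
\[
\Delta_\ell=\clip_{6R2^{-\ell}}\big(Y_\ell(i)-Y_{\ell-1}(i)\big).
\]

$(B1.2)$ For each $\ell$, the client applies $\exp(\ii\tau\sqrt D\,\E\Delta_\ell)$ by Lemma~\ref{lem:mean}(a).

$(B2)$ \textit{Evaluate the residuals beforehand.} Put $\sigma_0=\sigma/(3\sqrt{L+1})$. Let $\ell_0\ge0$ be the least integer with $2^{-\ell_0}\le\sigma_0\sqrt M$. Write $Z_\ell(i)=F(\hat t_{i,\ell},y_i)$ and $m_\ell=\lceil4^{-\ell}\sigma_0^{-2}\rceil$. The client runs the following estimates in parallel and measures them. This gives a classical list of sample indices $i_a$ with coefficients $c_a$.

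$(B2.1)$ If $M\le\sigma_0^{-2}$, he lists every $i$ once, with coefficient $Z_{\ell_0}(i)/M$. Otherwise $\ell_0=0$, and he lists $m_0$ independent uniform indices $i$, with coefficients $Z_0(i)/m_0$.

$(B2.2)$ For each $\ell_0<\ell\le\ell_0+L$, he lists $m_\ell$ independent uniform indices $i$, with coefficients
\[
m_\ell^{-1}\clip_{3\cdot2^{-\ell}}\big(Z_\ell(i)-Z_{\ell-1}(i)\big).
\]

$(B2.3)$ The list defines $\tilde g=\sum_ac_ax_{i_a}$, which he does not compute. Since $\sum_a|c_a|\le1+\sum_{\ell\ge1}3\cdot2^{-\ell}=4$, he can build its sampling table with $C=4$. For a uniform entry $(a,\gamma)$ and a uniform $j$,
\[
v\cdot\tilde g=8D\,\E[\gamma\,v^jx_{i_a}^j].
\]
He applies $e^{\ii\tau v\cdot\tilde g}$ by Lemma~\ref{lem:mean}(a).

\subsection{Model aggregation with GHZ states}\label{sec:3C}

Let $n$ be the least power of two with $n\ge152/\epsilon$, and put
\begin{equation}\label{eq:sigma}
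\sigma_k=\min\left\{1,\ \frac{\epsilon}{\sqrt{8\beta_k\ln(8D/\delta)}}\right\}.
\end{equation}

$(C1)$ \textit{Distribution.} Alice and the clients share $\nu$ copies of
\begin{equation}\label{eq:ghz}
n^{-D/2}\sum_{u\in\{0,\dots,n-1\}^D}\ket u^{\otimes(K+1)} .
\end{equation}
Each copy consists of $D\log_2n$ qubit GHZ states.

$(C2)$ \textit{Local phases.} $\Bob_k$ runs local training on each of his registers, with $\tau=\beta_kn/4$ and $\sigma=\sigma_k$. He uses the same $\tilde g_k$ for all copies. Up to a global phase, he thus applies $e^{\ii\beta_ku\cdot\tilde g_k/4}$.

$(C3)$ \textit{Measurement and update.} All parties measure their registers in the Fourier basis of $\mathbb Z_n^D$, and the clients send their outcomes to Alice. For each copy she adds the $K+1$ outcomes modulo $n$. She applies the estimator of Lemma~\ref{lem:read} to each coordinate of these sums, and multiplies by $4$ to obtain $\widehat G$.

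\subsection{Model aggregation via classical communication networks}\label{sec:3D}

Without entanglement, $\Bob_k$ takes the least power of two $n_k\ge76/\sigma_k$ and prepares $\nu$ uniform superpositions over $\{0,\dots,n_k-1\}^D$. He runs local training on them with $\tau=n_k/4$ and $\sigma=\sigma_k$, again with a single $\tilde g_k$. He estimates each coordinate of $\tilde g_k/4$ by Lemma~\ref{lem:read} with random shifts, multiplies by $4$, and sends the result $\hat g_k$. Alice outputs $\widehat G=\sum_k\beta_k\hat g_k$.

\section{Analysis}\label{sec:4}

\subsection{Time complexity of local training}

A random variable $X$ is \emph{$\sigma$-subgaussian} if $\E e^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. In that case $\Pr[|X|>t]\le2e^{-t^2/2\sigma^2}$. The squared parameters add for independent variables. By Hoeffding's lemma, a centered variable confined to an interval of length $2a$ is $a$-subgaussian.

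\begin{proposition}\label{prop:local}
Suppose that the register $u$, which may be entangled with other systems, is uniformly distributed in the computational basis. Up to negligible error, local training draws a vector $\tilde g$ independently of $u$ and applies $e^{\ii\tau v\cdot\tilde g}$. Here $\|\tilde g\|_\infty\le4$, and each coordinate of $\tilde g-g$ is $\sigma$-subgaussian. The time is
\begin{equation}\label{eq:local}
\tO\Big(D+\sum_{j=1}^D\min\{M,\ \tau+\Lambda\bar w_j\}\Big).
\end{equation}
\end{proposition}

\begin{proof}
If $\tau\ge M$, the time is $\tO(MD)$ and the claim is immediate. Let $\tau<M$. We first prove that each branch is correct and uses table circuits of size $\tO(D+\tau D+\Lambda W)$.

\textit{Branch $(B1)$.} The $v^j$ are independent and centered. Hoeffding's inequality gives $\Pr_u[|s_i|>R]\le2e^{-2R^2}\le\eta/M$. So all but an $\eta$ fraction of the values of $u$ satisfy $|s_i|\le R$ for every $i$. Fix such a $u$. Except with probability $2\eta$,
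\[
|Y_\ell(i)-F_is_i|\le(R+1)2^{-\ell}\le2R2^{-\ell}.
\]
Hence the clipping in $\Delta_\ell$ is active with probability at most $4\eta$. Level $L$ is exact, so telescoping gives
\[
\sum_{\ell=0}^L\E\Delta_\ell=\frac1M\sum_iF_is_i+O(LR\eta)=\frac{v\cdot g}{\sqrt D}+O(LR\eta).
\]
The phase is thus correct up to negligible error. The circuit is controlled on $u$, so the excluded values of $u$ add at most $2\sqrt\eta$ to the error in the state. By \eqref{eq:inner} and Lemma~\ref{lem:mean}(a), level $\ell$ has size
\[
\tO\Big((1+\tau\sqrt D\,2^{-\ell})\min\{D,(W+\sqrt D)2^\ell\}\Big)=\tO(D+\tau D+\tau\sqrt D\,W),
\]
and $\tau\sqrt D=\Lambda$ in this branch.

\textit{Branch $(B2)$.} Replace the law of each $\hat t_{i,\ell}$, given $i$, by its law conditioned on success. The change is negligible. Now $|Z_\ell(i)-F_i|\le2^{-\ell}$, the clipping is never active, and the last level is exact. The expectations telescope to $\E\tilde g=g$.

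The terms $c_ax_{i_a}^j$ are independent. Step $(B2.1)$ contributes at most $4^{-\ell_0}/M\le\sigma_0^2$ or $1/m_0\le\sigma_0^2$ to the squared subgaussian parameter. Each later level contributes at most $9\cdot4^{-\ell}/m_\ell\le9\sigma_0^2$. The total is at most $9(L+1)\sigma_0^2=\sigma^2$.

For the size, put $\Lambda_0=\min\{\sqrt M/\sigma_0,\sigma_0^{-2}\}$. In this branch $1\le\Lambda_0=\tO(\Lambda)$. If $M\le\sigma_0^{-2}$, then $2^{\ell_0}\le2/(\sigma_0\sqrt M)$, so $(B2.1)$ has size $\tO(MW2^{\ell_0})=\tO(W\Lambda_0)$. Otherwise its size is $\tO(Wm_0)=\tO(W\Lambda_0)$. A later level has $2^{-\ell}\le\min\{1,\sigma_0\sqrt M\}$, and so has size
\[
\tO(m_\ell\min\{D,W2^\ell\})=\tO(D+W2^{-\ell}\sigma_0^{-2})=\tO(D+W\Lambda_0).
\]
The list has length $\tO(\Lambda_0)$, and the circuit in $(B2.3)$ has size $\tO(1+\tau D)$.

\textit{Total time.} Lemma~\ref{lem:mean} is nested at most twice, so all circuits are shallow. The tables have $\tO(D+M|J|+\Lambda)$ words and are built within that time. By Lemma~\ref{lem:table}, the time is $\tO(D+\tau D+M|J|+\Lambda W)$. Since $\Lambda\le\tau D$, the definitions in \eqref{eq:Lambda} turn this into
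\[
\tO\Big(D+\sum_j\big(\tau+\min\{M,\Lambda\bar w_j\}\big)\Big).
\]
This is \eqref{eq:local}, because $\tau<M$.
\end{proof}

\subsection{Time complexity of a federated round}

\begin{theorem}\label{thm:up}
For every $w$ and all sizes $M_k$, both protocols give $\|\widehat G-G\|_\infty\le\epsilon$ with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] With GHZ states, $\Bob_k$ takes time $\tO(D+\beta_kT_1(w))$. The total time is $\tO(KD+T_1(w))$.
\item[(b)] With classical links, the total time is $\tO(KD+T_K(w))$.
\end{enumerate}
Each client sends one classical message of $\tO(D)$ bits. Every quantum circuit is shallow and consists of elementary gates and calls to $O_X$ and $O_y$.
\end{theorem}

\begin{proof}
We omit the negligible errors, which cost $\delta/2$. Let $\widetilde G=\sum_k\beta_k\tilde g_k$. By \eqref{eq:sigma},
\begin{equation}\label{eq:var}
\sum_k\beta_k^2\sigma_k^2\le\frac{\epsilon^2}{8\ln(8D/\delta)}.
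\end{equation}
Proposition~\ref{prop:local} and a union bound give $\|\widetilde G-G\|_\infty\le\epsilon/2$, except with probability $\delta/4$.

(a) Fix the $\tilde g_k$. In one copy of \eqref{eq:ghz}, the outcomes $z_0,\dots,z_K$ have amplitude
\[
n^{-D(K+2)/2}\sum_u\exp\big(\ii u\cdot(\widetilde G/4-2\pi z/n)\big),\qquad z=z_0+\dots+z_K,
\]
up to a global phase. Each $z\in\mathbb Z_n^D$ arises from $n^{DK}$ tuples. So $z$ has the law of a Fourier measurement of the product state $n^{-D/2}\sum_ue^{\ii u\cdot\widetilde G/4}\ket u$. As $\|\widetilde G/4\|_\infty\le1$, Lemma~\ref{lem:read} gives $\|\widehat G-\widetilde G\|_\infty\le76/n\le\epsilon/2$.

For $\Bob_k$ we have $M=\beta_kN$ and $\tau=O(\beta_k/\epsilon)$. If $\sigma_k=1$, then $\Lambda\le1$. Otherwise
\begin{equation}\label{eq:sub}
\sqrt{M_k}/\sigma_k=\tO(\beta_k\sqrt N/\epsilon),\qquad\sigma_k^{-2}=\tO(\beta_k/\epsilon^2).
\end{equation}
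In either case $\Lambda=\tO(1+\beta_k\epsilon^{-1}\sqrt{\min\{D,N,\epsilon^{-2}\}})$. Substituting in \eqref{eq:local} gives the stated time.

(b) By Lemma~\ref{lem:read}, the errors $\hat g_k^j-\tilde g_k^j$ are independent over $k$, symmetric, and bounded by $76/n_k\le\sigma_k$. By \eqref{eq:var}, $\|\widehat G-\widetilde G\|_\infty\le\epsilon/2$, except with probability $\delta/4$. Now $\tau=\tO(1+\sqrt{\beta_k}/\epsilon)$, and \eqref{eq:sub} gives
\[
\Lambda=\tO\big(1+\epsilon^{-1}\min\{\sqrt{\beta_kD},\ \beta_k\sqrt N,\ \beta_k/\epsilon\}\big).
\]
Sum \eqref{eq:local} over $k$. A sum of minima is at most the minimum of the sums, and $\sum_k\sqrt{\beta_k}\le\sqrt K$. This gives $\tO(KD+T_K(w))$. In both protocols Alice needs time $\tO(KD)$.
\end{proof}

\subsection{Optimality}

Call $F$ \emph{$\kappa$-nondegenerate}, where $0<\kappa\le1$, if there are labels $y',y''$ with
\begin{equation}\label{eq:nondeg}
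|F(0,y')|\ge\kappa,\qquad|F(t,y'')-F(-t,y'')|\ge\kappa t\quad(0<t\le1).
\end{equation}
A protocol is \emph{LOCC} if the parties start without entanglement and exchange only classical messages. They may use shared randomness, quantum memory, and any finite amount of interaction. A protocol \emph{makes $Q$ queries} if the clients together call their oracles at most $Q$ times in every run.

\begin{theorem}\label{thm:low}
Let $D\ge3$ and let $F$ be $\kappa$-nondegenerate. Fix any $w$, and suppose that $2^q\ge(1+\|w\|_1)/\epsilon$. Consider a protocol that makes $Q$ queries and, on every data set, achieves $\|\widehat G-G\|_\infty\le\epsilon$ with probability at least $2/3$.
\begin{enumerate}
\item[(a)] If $\epsilon\le\kappa/40$, then $Q=\Omega(\kappa^2T_1(w))$, even with unlimited quantum communication.
\item[(b)] If the protocol is LOCC, the $M_k$ are equal, and $\epsilon\sqrt K\le\kappa/40$, then $Q=\Omega(\kappa^2T_K(w))$.
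\end{enumerate}
The implied constants are absolute.
\end{theorem}

We have $KD\le T_1(w)$ when $K\le1/\epsilon$, and $KD\le T_K(w)$ when $K\le\epsilon^{-2}$. In these ranges Theorem~\ref{thm:low} matches the total time in Theorem~\ref{thm:up}.

The proof reduces from a counting problem. Let $h$ be odd. A \emph{block} is a string in $\{\pm1\}^h$ whose sum, called its \emph{sign}, is $+1$ or $-1$. Each client holds $d$ groups of $b$ blocks. All $Kdb$ blocks are independent and uniform. Let $S^j$ be the number of positive blocks in the $j$th groups of all clients together. The next lemma is proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:count}
Suppose that each entry of a client's oracles depends on at most one bit of his blocks. If an LOCC protocol outputs $\widehat S$ with $\|\widehat S-S\|_2<\sqrt{Kd}/8$ with probability at least $0.99$, then it makes more than $Kdbh/128$ queries.
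\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
One client holding all $N$ samples can simulate any protocol. So (a) is the case $K=1$ of (b), which we now prove. A constant number of repetitions and coordinatewise medians raise the success probability to $0.99$. Put
\[
M=N/K,\qquad A=\frac{\kappa}{40\epsilon\sqrt K}\ge1,\qquad D'=\lfloor D/3\rfloor\ge D/5 .
\]
Order the coordinates so that $|w^1|\ge\dots\ge|w^D|$. We use two families of data sets, with three common conventions.

First, the coordinates $2D'+j$ for $1\le j\le D'$ are called \emph{free}. We always set
\[
x^{D'+j}=-x^{2D'+j}\,w^{2D'+j}/w^{D'+j}\in[-1,1],
\]
with $0/0=0$, and we set the coordinates beyond $3D'$ to zero. Then $x\cdot w$ is determined by the first $D'$ coordinates.

Second, each client has $m\le M$ designated samples, each repeated $\lfloor M/m\rfloor$ times. His other samples are $(0,y'')$. A designated sample then has weight $\omega=\lfloor M/m\rfloor/N\ge1/(2Km)$ in $G$.

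Third, the oracles return the entries rounded to $q$ fractional bits. Rounding moves each coordinate of $G$ by at most $(1+\|w\|_1)2^{-q}\le\epsilon$. So the protocol estimates the unrounded $G$ within $2\epsilon$.

\textit{Bits hidden in the features.} Take $h=1$, $d=D'$ and $m=b=\lfloor\min\{M,A\}\rfloor$. A client's $a$th designated sample has label $y'$ and is zero in the first $D'$ coordinates. Its $j$th free coordinate is the $a$th bit of his group $j$. The $j$th free coordinate of $G$ is then $\omega F(0,y')(2S^j-Kb)$. Thus the protocol gives every $S^j$ within
\[
\frac{\epsilon}{\omega\kappa}\le\frac{2\epsilon KA}{\kappa}=\frac{\sqrt K}{20}.
\]
Lemma~\ref{lem:count} yields
\begin{equation}\label{eq:low1}
Q=\Omega(KD\min\{M,A\})=\Omega\big(\kappa D\min\{N,\sqrt K/\epsilon\}\big).
\end{equation}

\textit{Bits hidden in the residuals.} Let $d$ be the largest power of two not exceeding $\min\{D',M,A^2\}$. Put
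\[
b=\left\lfloor\min\left\{\frac Md,\frac A{\sqrt d}\right\}\right\rfloor\ge1,\qquad
\rho=\frac{b\sqrt d}{A}\le1,\qquad
C=\sum_{j\le D'}\min\left\{1,\frac{|w^j|}\rho\right\}.
\]
We claim that $Q=\Omega(KdbC)$. If $C<2$, this follows from \eqref{eq:low1}, because $db\le\min\{M,A\sqrt d\}\le D\min\{M,A\}$.

Let $C\ge2$. Group the first $D'$ coordinates greedily into bundles, closing a bundle as soon as its contribution to $C$ reaches $1$. A closed bundle contributes less than $2$, and the remainder contributes less than $1$. So there are at least $(C-1)/2\ge C/4$ closed bundles. Keep an odd number $h\ge C/8$ of them, $I_1,\dots,I_h$. Each has weight $W_p=\sum_{j\in I_p}|w^j|\ge\rho$.

A client has one designated sample for each of his $m=db$ blocks. The sample for a block $(\zeta_1,\dots,\zeta_h)$ has label $y''$ and entries
\[
x^j=\zeta_p\operatorname{sgn}(w^j)\,\rho/W_p\qquad(j\in I_p).
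\]
Its other entries among the first $D'$ are zero. Hence $x\cdot w$ is $\rho$ times the sign of the block. If the block is in group $j$, the first $d$ free coordinates form the $j$th row $H_j$ of a $d\times d$ Hadamard matrix, and the other free coordinates are zero. Every entry depends on at most one bit. On the first $d$ free coordinates, $G$ equals
\[
\omega\sum_{j=1}^d\Big(Kb\,F(-\rho,y'')+\big(F(\rho,y'')-F(-\rho,y'')\big)S^j\Big)H_j .
\]
The protocol gives this vector within $2\epsilon\sqrt d$ in Euclidean norm. The $H_j$ are orthogonal and have norm $\sqrt d$. By \eqref{eq:nondeg}, we recover $S$ with Euclidean error at most
\[
\frac{2\epsilon}{\omega\kappa\rho}\le\frac{4\epsilon Kdb}{\kappa\rho}=\frac{4\epsilon KA\sqrt d}{\kappa}=\frac{\sqrt{Kd}}{10}.
\]
Lemma~\ref{lem:count} gives $Q=\Omega(Kdbh)$, which proves the claim.

Finally, $db\ge\frac12\min\{M,A\sqrt d\}$ and $db/\rho=A\sqrt d$. Since the $\bar w_j$ are nonincreasing and $D'\ge D/5$,
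\begin{equation}\label{eq:low2}
KdbC\ge\frac K2\sum_{j\le D'}\min\{M,\bar w_jA\sqrt d\}\ge\frac1{10}\sum_{j\le D}\min\{N,\bar w_jKA\sqrt d\}.
\end{equation}
By the choice of $d$,
\[
KA\sqrt d=\frac{\kappa\sqrt{Kd}}{40\epsilon}=\Omega\Big(\frac{\kappa^2}{\epsilon}\sqrt{\min\{KD,N,\epsilon^{-2}\}}\Big).
\]
Adding the bounds from \eqref{eq:low1} and \eqref{eq:low2} gives $Q=\Omega(\kappa^2T_K(w))$.
\end{proof}

\subsection{Security analysis of model aggregation}

We assume that the states \eqref{eq:ghz} have been distributed correctly. The GHZ protocol then gives the usual guarantee of secure aggregation for the local estimates $\tilde g_k$, even if Alice colludes with clients.

\begin{proposition}
Let $\mathcal H$ be a nonempty set of honest clients. Let all other parties act jointly and arbitrarily, and let them see all classical messages. Up to negligible trace distance, their final state can be produced by a simulator that is given only $\sum_{k\in\mathcal H}\beta_k\tilde g_k$ in place of the honest data.
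\end{proposition}

\begin{proof}
The honest clients receive nothing after $w$. Their operations commute with whatever the others do before seeing their messages, so we may let the honest clients act first. In \eqref{eq:ghz}, all registers hold the same uniformly distributed $u$. By Proposition~\ref{prop:local}, step $(C2)$ of the honest clients multiplies each copy by
$\exp(\ii u\cdot\sum_{k\in\mathcal H}\beta_k\tilde g_k/4)$,
up to a global phase and negligible error. The simulator applies this phase to one honest register in each copy. It then measures all honest registers as in $(C3)$ and sends the outcomes.
\end{proof}

\section{Application: Federated Linear and Logistic Regression}\label{sec:5}

\subsection{The two models}

For linear regression, scale the problem so that $|x_i\cdot w-y_i|\le2$. A known bound of this kind is also used in \cite{ygl}. Take $F(t,y)=\clip_1((t-y)/2)$, so that $2G$ is the least-squares gradient. Condition \eqref{eq:nondeg} holds with $y'=1$, $y''=0$ and $\kappa=1/2$. The data sets in the proof of Theorem~\ref{thm:low} satisfy $|x_i\cdot w-y_i|\le1+\epsilon$. So the lower bounds also hold under the promised bound.

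For logistic regression, $F(t,y)=(1+e^{-t})^{-1}-y$ with $y\in\{0,1\}$, and no promise is needed. Here $F(0,0)=1/2$ and $F(t,0)-F(-t,0)=\tanh(t/2)\ge2t/5$ on $[0,1]$. Thus $\kappa=2/5$ works for both models.

\subsection{The cost of a round}

Let the clients have equal sizes. Suppose that $N\ge\epsilon^{-2}$, $K\le1/\epsilon$ and $\epsilon\sqrt K\le1/100$, and that $D$ and $q$ are as in Theorem~\ref{thm:low}. If $\|w\|_2\le1$, then $\sum_j\bar w_j\le\sqrt D$, so $\sqrt rD/\epsilon\le T_r(w)\le2\sqrt rD/\epsilon$ for $r\in\{1,K\}$. If $w\in\{\pm1\}^D$, then $T_r(w)=\Theta(D\min\{\sqrt{rD}/\epsilon,\epsilon^{-2}\})$. Theorems~\ref{thm:up} and~\ref{thm:low} therefore give the following optimal total times for both models.
\[
\begin{array}{c|c|c}
&\text{shared entanglement}&\text{classical links}\\\hline
\|w\|_2\le1&\widetilde\Theta(D/\epsilon)&\widetilde\Theta(\sqrt KD/\epsilon)\\
w\in\{\pm1\}^D&\widetilde\Theta(D\min\{\sqrt D/\epsilon,\epsilon^{-2}\})&\widetilde\Theta(D\min\{\sqrt{KD}/\epsilon,\epsilon^{-2}\})
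\end{array}
\]
The corresponding total in \cite{ygl} is $\tO(KD^2/\epsilon^3)$, or $\tO(KD/\epsilon^3)$ with $w$ in QRAM. The second row also shows where the quantum advantage ends. For such $w$, classical sampling makes an optimal number of queries, up to logarithms, once $D\ge\epsilon^{-2}$. With classical links this already happens when $KD\ge\epsilon^{-2}$.

\section{Conclusions}\label{sec:6}

In the ranges stated after Theorem~\ref{thm:low}, a round of quantum FL costs $T_1(w)$ with entanglement and $T_K(w)$ without it, up to polylogarithmic factors. The upper bounds count all gates, while the lower bounds count only oracle calls. Hence a QRAM for the parameters or the workspace can save at most polylogarithmic factors. With GHZ states, up to $1/\epsilon$ clients aggregate securely at essentially the cost of one computer holding all the data.

The price is space. Our circuits may use about as many qubits as gates, whereas the local algorithm of \cite{ygl} uses polylogarithmically many. We have also assumed noiseless gates and correctly distributed GHZ states. The bounds concern one gradient, and they do not rule out savings across the rounds of a training run.

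\appendices
\section{Implementation of the Circuit Primitives}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Beals et al.\ \cite[Theorem 5]{beals} use reversible sorting networks to perform $m$ simultaneous look-ups in a quantum table of $m$ words. The addresses are arbitrary and may coincide. For words of $\tO(1)$ bits, their circuit is exact and has width $\tO(m)$ and depth $\tO(1)$. Concatenate the tables, pad to $m=s+P$, and apply this circuit once for each of the $\tO(1)$ layers.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:read}]
Distances are taken on $\mathbb R/2\pi\mathbb Z$. A Fourier outcome $z$ gives an angle $2\pi z/n$ within $2\pi/n$ of $\theta$ with probability at least $8/\pi^2$ \cite{bhmt}. Except with probability $\eta$, this holds for more than half of the $\nu$ angles. Select the first angle that is within $4\pi/n$ of more than half of the angles, or the first angle if there is none. On the preceding event such an angle exists, and it is within $6\pi/n<19/n$ of $\theta$. Let $\hat\theta$ be its representative in $[-\pi,\pi)$. Since $1+19/n<\pi$, the bound also holds on the real line.

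The second claim uses the random shift of van Apeldoorn et al.\ \cite{acgn}. For each copy, draw a uniform angle $\phi$, apply $\ket a\mapsto e^{\ii a\phi}\ket a$, and use the angle $2\pi z/n-\phi$. The circular errors $e$ are then independent, with density
\[
\frac{\sin^2(ne/2)}{2\pi n\sin^2(e/2)}.
\]
This density is even and does not depend on $\theta$. The selection rule uses only mutual distances, so the selected error also has a symmetric law independent of $\theta$. Conditioning on $|e|\le19/n$ preserves both properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
We use the following conversion \cite[Sec.~4.2]{gaw}. Suppose that a unitary, controlled on a register $\ket x$, sets a flag qubit to $1$ with probability $p(x)$. Then $\ket x\mapsto e^{\ii p(x)}\ket x$ can be implemented with error $\eta$, with work qubits returned to zero. The circuit consists of $O(\log(1/\eta))$ controlled uses of the unitary, its inverse and the reflection about the zero state of its work qubits, together with $\operatorname{polylog}(1/\eta)$ further gates.

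For us, $x$ consists of the input and the tables. The reflection is a tree of Toffoli gates, and a control is distributed by a tree of CNOT gates. A controlled look-up or oracle call takes two ordinary ones. So the conversion preserves shallowness and multiplies the size by $\tO(1)$.

(a) Let $m=1+\lceil2|\theta|B\rceil$. A rotation controlled on $Y$ sets a flag with probability $\frac12+\theta Y/m\in[0,1]$. The conversion then applies the phase $e^{\ii(1/2+\theta\mu/m)}$. Run $m$ instances in parallel, each with error $\eta/m$, on CNOT copies of the short input. They share the tables. Erase the copies and cancel the known phase $e^{\ii m/2}$. The result is $e^{\ii\theta\mu}$, with size $\tO(ms)$. This is the parallelization of \cite{oshio}.

(b) Let $n'$ be the least power of two with $n'\ge19B/\rho$. Add to the input a uniform superposition over $a\in\{0,\dots,n'-1\}$. Apply (a) with $\theta=1$ to $aY/B\in[-n',n']$. This prepares the state of Lemma~\ref{lem:read} with angle $\mu/B$, using size $\tO(n's)$. Prepare $\nu$ copies, apply inverse Fourier transforms, and compute the estimator reversibly. Multiplying by $B$ gives error at most $\rho$. Running each part with error $\eta/\tO(1)$ makes the failure probability at most $\eta$.
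\end{proof}

\section{Proof of the Counting Bound}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Suppose that $Q\le Kdbh/128$. Write $\xi=(\xi_1,\dots,\xi_K)$ for the clients' blocks. Let $\Pi$ be the transcript, including the shared randomness and the output, and let $P_\xi$ be its law on input $\xi$. Let $Z_k^j$ count the positive blocks in group $j$ of client $k$, so that $S=\sum_kZ_k$. Put $\chi_{kj}=(-1)^{Z_k^j}$.

\textit{(1) Neighboring inputs give close transcripts.} Join two inputs if they differ in one bit. A neighbor arises by flipping one of the $(h+1)/2$ majority bits of a block, which reverses the sign of that block. The graph is regular, of degree $Kdb(h+1)/2$. Let $(\xi,\xi')$ be a uniform ordered edge.

Simulate the protocol by a unitary algorithm with $Q$ queries and a final measurement of $\Pi$. Denote its current state by $\psi_\xi$. For each bit $a$, let $E_a$ project onto the query addresses whose entries depend on $a$. These projectors are mutually orthogonal. If $\xi$ and $\xi'$ differ at $a$, one query changes $\langle\psi_\xi|\psi_{\xi'}\rangle$ by at most
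\[
2\|E_a\psi_\xi\|\,\|E_a\psi_{\xi'}\|\le\|E_a\psi_\xi\|^2+\|E_a\psi_{\xi'}\|^2 .
\]
By regularity, the right side has mean at most $4/(Kdbh)$. So the final states satisfy $\E\|\psi_\xi-\psi_{\xi'}\|^2\le8Q/(Kdbh)\le1/16$. The total variation distance of the measurement outcomes is at most the distance of the states. Therefore
\begin{equation}\label{eq:tv}
\E\,d_{\rm TV}(P_\xi,P_{\xi'})\le1/4 .
\end{equation}

\textit{(2) The parities remain uncertain.} Let $\mu_{kj}=\E[\chi_{kj}\mid\Pi]$. Let $\E_{kj}$ denote expectation over the edges that change group $j$ of client $k$. Both ends of such an edge are uniform, and $\chi_{kj}(\xi')=-\chi_{kj}(\xi)$. Hence
\[
\E|\mu_{kj}|=\sum_\pi\big|\E_\xi[\chi_{kj}(\xi)P_\xi(\pi)]\big|
=\frac12\sum_\pi\big|\E_{kj}[\chi_{kj}(\xi)(P_\xi(\pi)-P_{\xi'}(\pi))]\big|
\le\E_{kj}\,d_{\rm TV}(P_\xi,P_{\xi'}).
\]
By \eqref{eq:tv}, the average of $\E|\mu_{kj}|$ over $(k,j)$ is at most $1/4$.

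Now draw $(\xi,\Pi)$, and draw $\xi^*$ independently from the conditional law of the input given $\Pi$. Let $U$ count the pairs $(k,j)$ with $\chi_{kj}(\xi)\ne\chi_{kj}(\xi^*)$. Then
\[
\E U=\frac12\sum_{k,j}(1-\E\mu_{kj}^2)\ge\frac38Kd .
\]
Since $U\le Kd$, we get $\Pr[U\ge Kd/8]\ge1/4$. The integer vectors $V_k=Z_k(\xi)-Z_k(\xi^*)$ have $U$ odd coordinates in total. Thus
\begin{equation}\label{eq:spread}
\Pr\Big[\sum_k\|V_k\|_2^2\ge Kd/8\Big]\ge1/4 .
\end{equation}

\textit{(3) The clients' uncertainties do not cancel.} Only this step uses the LOCC assumption. For a fixed transcript $\pi$, each party applies a completely positive map to its own system, depending only on $\pi$ and its own input. The initial state is a product, so
\[
P_\xi(\pi)=p_0(\pi)\prod_kp_k(\pi,\xi_k)
\]
for some nonnegative functions $p_0,\dots,p_K$. The $\xi_k$ are therefore independent given $\Pi$. It follows that, given $\Pi$, the $V_k$ are independent and symmetric. Multiplying them by independent uniform signs $\varsigma_k$ does not change their joint law.

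Fix the $V_k$, and put $X=\|\sum_k\varsigma_kV_k\|_2^2$. Then $\E X=\sum_k\|V_k\|_2^2$ and
\[
\E X^2=(\E X)^2+4\sum_{k<l}(V_k\cdot V_l)^2\le3(\E X)^2 .
\]
The Paley--Zygmund inequality gives $\Pr[X\ge\frac12\E X]\ge1/12$. Together with \eqref{eq:spread},
\[
\Pr\big[\|S(\xi)-S(\xi^*)\|_2\ge\sqrt{Kd}/4\big]\ge1/48 .
\]
On the other hand, $\widehat S$ is a function of $\Pi$, and $(\xi^*,\Pi)$ has the same law as $(\xi,\Pi)$. With probability at least $0.98$, both $S(\xi)$ and $S(\xi^*)$ are at distance less than $\sqrt{Kd}/8$ from $\widehat S$. So the last probability is at most $1/50$, a contradiction.
\end{proof}

\end{document}
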